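# Paying Less Than the Total Variance: Worst-Case Bayes Regret under Arbitrary Variance Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes regret bounds for variance-adaptive Thompson sampling scale as $\sqrt{nV}$, where $n$ is the horizon and $V$ is the expected total reward variance of the $K$ arms. Saha and Kveton (2024) derived such bounds for Gaussian bandits and asked for a matching finite-time $\Omega(\sqrt{Kn})$ lower bound. We show that this is not the rate of their model, and we find the rate that is. For known unit variances, the worst-case optimal Bayes regret over independent Gaussian priors is $\Theta(\sqrt{Kn/\log K})$, while Thompson sampling pays $\Theta(\sqrt{Kn})$. We obtain both rates for every vector of variances. For unknown variances, we determine the worst-case regret up to powers of $\log K$ for every variance prior with finite expected standard deviation, and we show that Thompson sampling attains it. The tail of the variance prior changes the exponent of $K$. With identical variance priors, the coefficient of $\sqrt n$ is $K^{1-1/\sqrt2}$ for exponential variances, $K^{1/(2\alpha)}$ for Gaussian-Gamma priors of shape $\alpha$, and $K^{o(1)}$ when the shape grows slowly with $K$.

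## 1 Introduction

In a *Bayesian bandit*, the reward distributions of $K$ arms are drawn from a known prior, and an agent pulls one arm in each of $n$ rounds. Its *Bayes regret* is the expected reward lost by not knowing the best arm. Noisy arms take longer to evaluate, so the regret should depend on the reward variances.

Saha and Kveton (2024) studied this dependence for Gaussian rewards. They gave Thompson sampling (TS) bounds of order $\sqrt{n\sum_i\sigma_i^2}$, up to logarithms, for known variances $\sigma_i^2$. For their algorithm VarTS, which learns the variances under a Gaussian-Gamma prior, they stated the analogous bound with $\mathbb E\sigma_i^2$. They conjectured that the known-variance bound is worst-case optimal, and posed the problem of proving a finite-time $\Omega(\sqrt{Kn})$ lower bound.

An example suggests that the total variance may be too high a price. Consider a large catalog of items that look alike before they are rated. Under a conjugate prior, the mean rating of an item deviates from its prior mean in proportion to the standard deviation of its ratings. The best item is therefore likely to be one of the few most divisive ones. A small sample reveals that an item is not divisive, long before it says much about the mean, so most items can be dismissed cheaply. This leads to our question:

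> *For a given prior on the reward variances, what is the smallest regret bound that holds for all prior means and widths, and does Thompson sampling achieve it?*

**Contributions:** **(1)** For known variances $\sigma_1\ge\dots\ge\sigma_K$, the answer is $\Theta\big(\sqrt{n\sum_i\sigma_i^2/\log(ei)}\big)$, and the worst case of TS is $\Theta\big(\sqrt{n\sum_i\sigma_i^2}\big)$ (Theorem 1). Hence the requested lower bound is false for Gaussian priors. **(2)** For arbitrary variance priors, we give finite-time upper and lower bounds that match up to powers of $\log K$ (Theorem 2). **(3)** For Gaussian-Gamma priors of a fixed shape, our bounds match up to constants (Theorem 3). They improve the VarTS bound by a power of $K$ at long horizons and show that it needs an extra term at short ones. **(4)** We compute the exponent of $K$ for several priors and find that it is not monotone in the concentration of the variance prior (Section 6).

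## 2 Related Work

For rewards in $[0,1]$, Bubeck and Liu (2013) proved that TS has Bayes regret at most $14\sqrt{Kn}$ under every prior, and noted that some prior forces $\sqrt{Kn}/20$. That prior hides one good arm among equal ones. It is neither independent across arms nor Gaussian, so it does not settle our question. For a fixed regular prior, the optimal regret grows as $\log^2n$ (Lai, 1987), and Atsidakou et al. (2023) gave finite-time upper bounds of this order. Our hard priors depend on $n$, as is usual in worst-case analysis.

The closest work is Saha and Kveton (2024), whose model we use. More recently, Zhu et al. (2026) showed that the prior width enters the regret of linear-Gaussian TS through an additive burn-in term, and proved lower bounds for spherical action sets. Their noise variance is known and common to all actions. Honda and Takemura (2014) analyzed TS with unknown variances on a fixed instance. He and Gu (2025) proved lower bounds for contextual bandits whose variances change over rounds. To our knowledge, no earlier work determines the worst case over Gaussian priors, or shows that a variance prior lowers the exponent of $K$.

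We borrow several techniques. Our TS upper bound uses the decomposition of Russo and Van Roy (2014) in the manner of Bubeck and Liu (2013), with arm-dependent weights as in the unbalanced MOSS of Lattimore (2015). What we add is weights that depend on the estimated variances. Our policy for known variances uses bonuses inversely proportional to the number of pulls, as do Simchi-Levi et al. (2022). We analyze it through the running minimum of each index, an idea from Weber (1992).

## 3 Problem Setup

**Notation.** Let $Z$ be standard normal, with density $\varphi$ and tail $\bar\Phi$. Let $\ell_i=\log(ei)$ and $\ell=\ell_K$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\asymp$ for equality up to such constants, and $\asymp_\alpha$ when they may depend on $\alpha$. Throughout, $n\ge K\ge2$.

**Setting.** The arms are independent. Arm $i$ has standard deviation $\sigma_i\sim Q_i$, where $Q_i$ is a distribution on $(0,\infty)$ with finite mean. Its mean reward is
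$$\mu_i\mid\sigma_i\sim\mathcal N(\mu_{0,i},\sigma_i^2/\kappa_i).$$
Point masses $Q_i$ give Gaussian priors with known variances. Taking $\sigma_i^{-2}\sim\mathrm{Gam}(\alpha,\beta_i)$, with shape $\alpha$ and rate $\beta_i$, gives the Gaussian-Gamma prior.

**Feedback model.** The $s$-th pull of arm $i$ returns $x_{i,s}=\mu_i+\sigma_i\xi_{i,s}$, where the $\xi_{i,s}$ are independent standard normals. Averages over the first $s$ pulls are $\bar x_{i,s}$ and $\bar\xi_{i,s}$. The arm pulled in round $t$ is $A_t$. Arm $i$ is pulled $N_t(i)$ times before round $t$ and $N_i$ times in total. The optimal arm is $A^*$. TS draws $A_t$ from the posterior law of $A^*$, and under a Gaussian-Gamma prior it is VarTS.

**Regret.** The Bayes regret is $R_n=\mathbb E\sum_{t=1}^n(\mu_{A^*}-\mu_{A_t})$. We fix $Q_1,\dots,Q_K$ and define
$$\mathcal R_n^*=\sup_{\boldsymbol\mu_0,\boldsymbol\kappa}\ \inf_{\text{policies}}R_n,\qquad \mathcal R_n^{\rm TS}=\sup_{\boldsymbol\mu_0,\boldsymbol\kappa}R_n(\mathrm{TS}),$$
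where $\boldsymbol\mu_0\in\mathbb R^K$ and $\boldsymbol\kappa\in[1,\infty)^K$. Policies know the prior and $n$. The condition $\kappa_i\ge1$ says that the prior is worth at least one observation. Some such condition is needed, since the first-round regret diverges as $\kappa_i\to0$.

## 4 Gaussian Bandit with Known Variances

In this section, $\sigma_1\ge\dots\ge\sigma_K$ are known and $\tau_i=\sigma_i/\sqrt{\kappa_i}$ is the prior width. Let
$$V=\sum_{i=1}^K\sigma_i^2,\qquad \tilde V=\sum_{i=1}^K\frac{\sigma_i^2}{\ell_i}.$$

### 4.1 A Screened Index Policy

Gaussian tails are thin, so an arm that is unlikely to be best can usually win only by a small margin. We can then afford to screen it with a cheap test that sometimes rejects a winner. Our index combines a cautious bonus $H_i/s$ with a screening bonus $h_i/s$ that is $\ell_i$ times smaller.

**Algorithm 1.**

1. Set $\epsilon=\sqrt{\tilde V/n}$, $H_i=\sigma_i^2/\epsilon$, and $h_i=H_i/\ell_i$.
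2. Set the thresholds $a_i=\mu_{0,i}+\tau_i\sqrt{\ell_i}$ and $\bar a_i=\mu_{0,i}+\tau_i\sqrt{2\log n}$.
3. Let $U_i(0)=\bar a_i$ and, for $s\ge1$,
$$U_i(s)=\min\Big\{\bar a_i,\ \ \bar x_{i,s}+\frac{H_i}{s}+\epsilon,\ \ \max\Big\{a_i,\ 2\Big(\bar x_{i,s}+\frac{h_i}{s}\Big)-\mu_{0,i}\Big\}\Big\}.$$
4. In round $t$, pull an arm that maximizes $U_i(N_t(i))$.

We assume that no two arms share a threshold. The agent can arrange this by adding a constant of size at most $\delta$ to the prior mean and rewards of each arm. This changes the regret by at most $2n\delta$, and $\delta>0$ is arbitrary.

### 4.2 Regret Analysis

**Theorem 1 (Known variances).** *For all $n\ge K\ell^2$,*
$$\mathcal R_n^*\asymp\sqrt{n\tilde V},\qquad \mathcal R_n^{\rm TS}\asymp\sqrt{nV}.$$
*Algorithm 1 attains the first rate.*

The proof is in Appendix A.

**Regret optimality.** For unit variances, $\tilde V\asymp K/\log K$. So no choice of Gaussian priors in our class forces regret $c\sqrt{Kn}$ with $c$ independent of $K$. For TS itself, the logarithmic factors in the bound of Saha and Kveton (2024) can be removed, and no further worst-case improvement is possible. Their conjecture thus holds if logarithms are ignored, but TS misses the optimal rate by a factor of order $\sqrt{V/\tilde V}$. This factor is of order $\sqrt{\log K}$ for equal variances.

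## 5 Gaussian Bandit with Unknown Variances

With random variances, the saving over the total variance can be polynomial in $K$, and TS obtains it without modification.

### 5.1 Two Complexity Terms

The first term replaces the square root of the total variance:
$$\Psi=\sup\Big\{\sum_{i=1}^K\mathbb E\Big[\sigma_i\sqrt{\bar\Phi(u_i/\sigma_i)}\Big]\ :\ \boldsymbol u\in[0,\infty]^K,\ \ \sum_{i=1}^K\mathbb E\,\bar\Phi(u_i/\sigma_i)\le1\Big\}.$$
Suppose that the prior mean of arm $i$ lies $u_i/\sqrt{\kappa_i}$ below the level needed to be best. Then $p=\bar\Phi(u_i/\sigma_i)$ is its chance of being best given its variance, and such an arm costs up to about $\sigma_i\sqrt{np}$. The constraint reflects that only one arm is best.

By Cauchy-Schwarz, and by taking one $u_i$ zero and the rest infinite,
$$\max_i\mathbb E\sigma_i/\sqrt2\ \le\ \Psi\ \le\ \Big(\sum_i\mathbb E\sigma_i^2\Big)^{1/2}.\tag{1}$$

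The second term is the cost of a first look at every arm that deserves one:
$$\Lambda_n=\sum_{i=1}^KB_i,\qquad\text{where $B_i>0$ is the unique solution of }\ B_i=n\,\mathbb E(\sigma_iZ-B_i)_+.$$
Since $\mathbb E(\sigma_iZ)_+\le B_i+B_i/n$, we have
$$\mathbb E(\sigma_iZ)_+\le2B_i,\qquad \mathbb E\sigma_i\le6B_i.\tag{2}$$
Also $B_i^2\le n\,\mathbb E[\sigma_i^2Z^2;\,\sigma_iZ>B_i]$ and $B_i\to\infty$ as $n\to\infty$. Hence $\Lambda_n=o(\sqrt n)$ whenever all $\mathbb E\sigma_i^2$ are finite.

### 5.2 Regret Analysis

**Theorem 2 (Arbitrary variance priors).** *For all $Q_1,\dots,Q_K$ with finite means and all $n\ge K$,*
$$c\Big(\frac{\Psi\sqrt n}{\ell^{3/2}}+\frac{\Lambda_n}{\ell}\Big)\ \le\ \mathcal R_n^*\ \le\ \mathcal R_n^{\rm TS}\ \le\ C\big(\Psi\sqrt n+\ell^2\Lambda_n\big).$$

**Theorem 3 (Gaussian-Gamma priors).** *Let $\sigma_i^{-2}\sim\mathrm{Gam}(\alpha,\beta_i)$ with $\alpha>1/2$. For all $n\ge K$,*
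$$\mathcal R_n^*\ \asymp_\alpha\ \mathcal R_n^{\rm TS}\ \asymp_\alpha\ \sqrt n\,\Big(\sum_{i=1}^K\beta_i^\alpha\Big)^{\frac1{2\alpha}}+n^{\frac1{2\alpha}}\sum_{i=1}^K\sqrt{\beta_i}.$$

Both proofs are in Appendix B.

**Dependence on the prior.** The gap in Theorem 2 depends on neither the horizon nor the variance priors. In Theorem 3, the scales $\sqrt{\beta_i}$ enter the first term through their $2\alpha$-norm, where the total variance would give their $2$-norm. The theorem also covers $\alpha\in(1/2,1]$, where the expected variances are infinite.

**Comparison with the existing bound.** Take $\alpha=2$ and $\beta_i=1$, so that $\mathbb E\sigma_i^2=1$. With $\delta=1/n$, Theorem 2 in the arXiv version of Saha and Kveton (2024) states that VarTS has regret $O(\sqrt{Kn}\log n)$ throughout our class. The true worst case is
$$\Theta\big(K^{1/4}\sqrt n+Kn^{1/4}\big).$$
For $n\ge K^3$, this is smaller by a factor of order at least $K^{1/4}$. For $n=K$, it is of order $K^{5/4}$, which exceeds $K\log K$. So their theorem cannot hold as stated at short horizons. Its proof replaces the sampled variance of arm $i$ by its posterior mean inside a product with $\mathbb 1\{A_t=i\}$. These two variables are dependent, since a large sampled variance can be the reason that an arm is pulled.

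## 6 Examples

We now evaluate $\Psi$ when all arms have the same variance prior.

**Proposition 4.** *The following hold up to a factor of $C\ell$ in each direction.*

*(a) If $\sigma_i^{-2}\sim\mathrm{Gam}(\alpha,\alpha-1)$, so that $\mathbb E\sigma_i^2=1$, then uniformly in $\alpha\ge2$,*
$$\Psi\approx K\Big(\frac{1+K^{1/\alpha}}2\Big)^{1/2-\alpha}.$$

*(b) If $\sigma_i^2$ is exponential with mean $2$, then $\Psi\approx K^{1-1/\sqrt2}$.*

The proof is in Appendix B. With Theorem 2, it gives the coefficient of $\sqrt n$ at long horizons, up to powers of $\log K$.

| Variance prior | Coefficient of $\sqrt n$ |
|---|---|
| Known variances | $K^{1/2}$ |
| Inverse-Gamma, $\alpha=a\log K$ | $K^{1-a\log((1+e^{1/a})/2)}$ |
| Inverse-Gamma, $\alpha=\sqrt{\log K}$ | $e^{O(\sqrt{\log K})}$ |
| Inverse-Gamma, fixed $\alpha$ | $K^{1/(2\alpha)}$ |
| Exponential | $K^{0.292\ldots}$ |

The total variance predicts $K^{1/2}$ in every row. As the Inverse-Gamma prior concentrates with its mean held fixed, the true exponent first falls to $0$ and then rises back to $1/2$.

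## 7 Conclusions

We determined the worst-case Bayes regret of Gaussian bandits as a function of the variance prior. The rates are exact up to constants for known variances and for Gaussian-Gamma priors of a fixed shape. For general variance priors, a gap of $\ell^{3/2}$ remains in the first term of Theorem 2 and a gap of $\ell^3$ in the second. Theorem 1 shows that a factor of $\ell^{1/2}$ can really separate TS from the optimal policy. The polynomial savings come from the conjugate link between the width of the mean prior and the reward variance. It would be interesting to know whether they persist with contexts or dependent arms.

## A Proofs for Section 4

We prove the four bounds of Theorem 1 in turn. Lemmas 7–10 are in Appendix C. By Cauchy-Schwarz, $\sum_i\sigma_i\le\sqrt{K\ell\tilde V}$. Since $n\ge K\ell^2$ implies $K\ell\log n\le Cn$, we have
$$\sqrt{\log n}\sum_i\sigma_i\le C\sqrt{n\tilde V}.\tag{3}$$

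### A.1 Upper Bound for Algorithm 1

Let $Y_i=\min\{\mu_i,\inf_{s\ge0}U_i(s)\}$ and $\theta_i=\max_{j\ne i}Y_j$. Note that $\theta_i$ is independent of the mean and reward sequence of arm $i$. Let $T_i(\theta)=\min\{s\ge0:U_i(s)<\theta\}$. Arm $i$ is pulled only when its index is at least $\theta_i$, so $N_i\le T_i(\theta_i)$.

For every $i$, the maximum $Y^*=\max_jY_j$ equals $\max\{Y_i,\theta_i\}$. Therefore,
$$\mu_{A^*}-Y^*\le\sum_i(\mu_i-\max\{Y_i,\theta_i\})_+,\qquad Y^*-\mu_i\le\epsilon+(\theta_i-\epsilon-\mu_i)_+.$$
For a deterministic $\theta$, define
$$\mathrm{loss}_i(\theta)=\mathbb E(\mu_i-\max\{Y_i,\theta\})_+,\qquad \mathrm{cost}_i(\theta)=\mathbb E\big[(\theta-\epsilon-\mu_i)_+T_i(\theta)\big],$$
where $0\cdot\infty=0$. Summing over rounds gives
$$R_n\le n\epsilon+\sum_i\mathbb E\big[n\,\mathrm{loss}_i(\theta_i)+\mathrm{cost}_i(\theta_i)\big].\tag{4}$$

**Lemma 5.** *The law of $Y_i$ has no atoms outside $\{a_i,\bar a_i\}$. For every $\theta\notin\{a_i,\bar a_i\}$,*
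$$n\,\mathrm{loss}_i(\theta)+\mathrm{cost}_i(\theta)\le C\big(n\epsilon\,\mathbb P(Y_i>\theta)+h_i+\sigma_i\sqrt{\log n}\big).$$

Since no two arms share a threshold, the lemma applies almost surely at $\theta=\theta_i$. The events $\{Y_i>\theta_i\}$ are disjoint, and $\sum_ih_i=n\epsilon=\sqrt{n\tilde V}$. Thus (3) and (4) give $R_n\le C\sqrt{n\tilde V}$.

*Proof of Lemma 5.* We drop the subscript $i$, except in $\ell_i$, and translate so that $\mu_0=0$. Let $p=\mathbb P(\mu>\theta)$ and $\eta=\tau/(\epsilon\sqrt{\ell_i})$.

For $\lambda>0$, let $D_\lambda=\sup_{s\ge1}(-\sigma\bar\xi_s-\lambda/s)$. This variable is almost surely nonnegative and is independent of $\mu$. The maximal inequality for the martingale $\exp\big(2y\sigma^{-2}(-\sigma s\bar\xi_s-ys)\big)$ gives $\mathbb P(D_\lambda>y)\le e^{-2\lambda y/\sigma^2}$ for $y>0$. In particular,
$$\mathbb ED_H\le\epsilon/2,\qquad \mathbb P(D_H>\epsilon)\le e^{-2},\qquad \mathbb P(D_h>a/2)\le e^{-\eta}.$$
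By the definition of the index,
$$Y=\min\big\{\mu,\ \bar a,\ \mu+\epsilon-D_H,\ \max\{a,2(\mu-D_h)\}\big\}.\tag{5}$$
Since $\mu$ has a density, this proves the claim about atoms.

By Lemma 7(b),
$$\mathbb E(\mu-\bar a)_+\le\sigma/n,\qquad \mathbb E(\mu-y)_+\le\epsilon\eta\,\mathbb P(\mu>y)\quad\text{for }y\ge a.\tag{6}$$
If $\theta>\bar a$, then $T(\theta)=0$ and (6) finishes the proof. From now on, $\theta<\bar a$.

*A bound on the loss.* If the last entry in (5) is below $\mu$, then $\mu>a$ and $D_h>\mu/2>a/2$. Considering each entry of (5) separately, we get
$$(\mu-\max\{Y,\theta\})_+\le(\mu-\bar a)_++D_H\mathbb 1\{\mu>\theta\}+(\mu-\max\{a,\theta\})_+\mathbb 1\{D_h>a/2\}.$$
Hence
$$\mathrm{loss}(\theta)\le\sigma/n+\epsilon p/2+\epsilon\eta e^{-\eta}p\le\sigma/n+\epsilon p.\tag{7}$$

*A bound on the cost.* For $y>\mu$, let $T'$ be the first $s\ge1$ with $\bar x_s+\lambda/s<y$. Given $\mu$, this is the first time that a random walk with $\mathcal N(y-\mu,\sigma^2)$ steps exceeds $\lambda$. For a Gaussian step $G$, the mean excess $\mathbb E[G-r\mid G>r]$ decreases in $r$. So the mean overshoot is at most $\mathbb E[G\mid G>0]\le y-\mu+\sigma$. Wald's identity gives
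$$(y-\mu)\,\mathbb E[T'\mid\mu]\le\lambda+(y-\mu)+\sigma.\tag{8}$$
Let $J=(\bar a-\mu)_++\sigma$, so that $\mathbb EJ\le C\sigma\sqrt{\log n}$. Taking $\lambda=H$ and $y=\theta-\epsilon$ shows that the cost given $\mu$ is at most $H+J$.

*Case $\theta<a$.* By (5), $Y>\theta$ whenever $\mu>\theta$ and $D_H\le\epsilon$. So $\mathbb P(Y>\theta)\ge p/2$. The variances are sorted, so $\tilde V\ge i\sigma^2/\ell_i$. With Lemma 7(a), this yields
$$H=n\epsilon\,\sigma^2/\tilde V\le n\epsilon\,\ell_i/i\le Cn\epsilon\,\bar\Phi(\sqrt{\ell_i})\le Cn\epsilon p.$$
The claim follows from this and (7).

*Case $\theta>a$.* Now $Y>\theta$ whenever $\mu>\theta$, $D_H\le\epsilon$, and $D_h\le a/2$. The last two events are increasing in the independent variables $\xi_s$, so they are positively correlated by Harris's inequality. Thus
$$\mathbb P(Y>\theta)\ge(1-e^{-2})(1-e^{-\eta})p\ge\tfrac12\min\{1,\eta\}\,p.$$
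By (6), $\mathrm{loss}(\theta)\le\epsilon\eta p$. Together with (7), this gives $\mathrm{loss}(\theta)\le\sigma/n+2\epsilon\,\mathbb P(Y>\theta)$.

It remains to bound the cost. The event $\mu>\theta/4$ has probability at most $\bar\Phi(\sqrt{\ell_i}/4)\le C/\ell_i$, so it contributes at most $Ch+\mathbb EJ$. If $\mu\le\theta/4$, then $\theta-\mu\le3(\theta/2-\mu)$. Moreover, $U(s)<\theta$ as soon as $\bar x_s+h/s<\theta/2$. By (8) with $\lambda=h$ and $y=\theta/2$, the cost given $\mu$ is then at most $3(h+J)$. ∎

### A.2 Lower Bound for All Policies

Let
$$p_i=\frac16\Big(\frac{\sigma_i^2}{\ell_i\tilde V}+\frac1{i^2}+\frac1K\Big),\qquad z_i=\bar\Phi^{-1}(p_i),\qquad u_i=\sigma_iz_i,\qquad\kappa_i=6np_i.$$
Then $p_i\le1/2$, $\sum_ip_i\le1$, and $\kappa_i\ge1$. Also $0\le z_i\le\sqrt{2\log(6i^2)}\le C\sqrt{\ell_i}$. By Lemma 10,
$$r_i(u_i,\kappa_i)\ge c\,\sigma_i\sqrt{np_i/\ell_i}\ge c\sqrt{n/\tilde V}\,\sigma_i^2/\ell_i.$$
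Lemma 9 now gives $\mathcal R_n^*\ge c\sqrt{n\tilde V}$.

### A.3 Bounds for Thompson Sampling

*Upper bound.* Lemma 7(b) gives $B_i\le\sigma_i\sqrt{2\log n}$. Apply the known-variance case of Proposition 6 with $g=\bar\Phi+K^{-2}$, for which $\Psi_g\le\Psi+\sum_i\sigma_i/K\le2\sqrt V$. With (3), we get $\mathcal R_n^{\rm TS}\le C\sqrt{nV}$.

*Lower bound.* For $i<K$, set
$$p_i=\frac{\sigma_i^2}{4V}+\frac1{4K},\quad z_i=\bar\Phi^{-1}(p_i),\quad m_i=\lceil np_i\rceil,\quad\kappa_i=m_i(1+z_i)^2,\quad\mu_{0,i}=-z_i\tau_i.$$
Set $\mu_{0,K}=0$ and take $\kappa_K$ large. Fix $i<K$, and let $\Delta$ and $I^\pm$ be as in Lemma 7(d) for this arm. Then $\Delta=\sigma_i/\sqrt{m_i}$ and $m_i\le5np_i$.

Since $\sum_{j<K}p_j\le1/2$, for large $\kappa_K$ we have $\mathbb P(A^*=i\mid\mu_i=y)\ge1/3$ for all $y\in I^+$. Let $f(y)=\mathbb E[\min\{N_i,m_i\}/m_i\mid\mu_i=y]$. Given the history, $A_t$ and $A^*$ have the same law. Therefore,
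$$
\begin{aligned}
m_i\,\mathbb Ef(\mu_i)&=\sum_t\mathbb P(A_t=i,\,N_t(i)<m_i)=\sum_t\mathbb P(A^*=i,\,N_t(i)<m_i)\\
&\ge n\,\mathbb P(A^*=i,\,N_i<m_i)\ge n\,\mathbb P(\mu_i\in I^+)\Big(\frac13-\sup_{I^+}f\Big).
\end{aligned}
$$
So either $\sup_{I^+}f\ge1/6$ or $\mathbb Ef(\mu_i)\ge c$. In both cases, $f(y')\ge c$ for some $|y'|\le C\Delta$. In the second case, this follows by discarding the Gaussian tails of $\mu_i$, since $f\le1$.

The variable $\min\{N_i,m_i\}$ depends on arm $i$ only through its first $m_i$ rewards. By Lemma 7(e), $f\ge c$ on $I^-$. Hence
$$\mathbb E[(-\mu_i)_+N_i]\ge c\Delta m_i\ge c\,\sigma_i^2\sqrt{n/V},$$
with $c$ independent of $\kappa_K$. Finally,
$$R_n\ge\sum_{i<K}\mathbb E[(-\mu_i)_+N_i]-n\,\mathbb E|\mu_K|$$
and $\sum_{i<K}\sigma_i^2\ge V/2$. Letting $\kappa_K\to\infty$ completes the proof of Theorem 1. ∎

## B Proofs for Section 5

### B.1 A General Upper Bound

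Let $g:[0,\infty)\to(0,\infty)$ be bounded and differentiable. Suppose that $g\ge\bar\Phi$ and $z|g'(z)|\le Lg(z)$ for an integer $L\ge1$. Define
$$\Psi_g=\sup\Big\{\sum_{i\in S}\mathbb E\big[\sigma_i\sqrt{g(u_i/\sigma_i)}\big]\ :\ S\subseteq[K],\ u_i\in[0,\infty),\ \sum_{i\in S}\mathbb E\,\bar\Phi(u_i/\sigma_i)\le1\Big\}.$$

**Proposition 6.** *We have $\mathcal R_n^{\rm TS}\le C(\Psi_g\sqrt n+L^2\Lambda_n)$. For known variances, $L^2$ can be replaced by $1$.*

*Proof.* Fix $\boldsymbol\mu_0$ and $\boldsymbol\kappa$.

*Step 1: The chance of being best, given the variance.* Choose levels $\infty=\theta_0>\theta_1>\dots>\theta_K=-\infty$ with $\sum_i\mathbb P(\mu_i>\theta_k)=k$. For $k\ge1$, let $u_{ik}=\sqrt{\kappa_i}(\theta_k-\mu_{0,i})_+$. Then
$$\bar\Phi(u_{ik}/\sigma_i)\le\mathbb P(\mu_i>\theta_k\mid\sigma_i)\le2\bar\Phi(u_{ik}/\sigma_i).$$
If $A^*=i$ and $\theta_k<\mu_i\le\theta_{k-1}$, then all other means are at most $\theta_{k-1}$. That event is independent of arm $i$, and its probability is at most $\exp\big(-\sum_{j\ne i}\mathbb P(\mu_j>\theta_{k-1})\big)\le e^{2-k}$. Hence
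$$\mathbb P(A^*=i\mid\sigma_i)\le w_i(\sigma_i),\qquad\text{where }\ w_i(\sigma)=2\sum_{k=1}^Ke^{2-k}g(u_{ik}/\sigma).\tag{9}$$
For each $k$, Lemma 8 splits the arms into at most $2k+1$ sets on which $(u_{ik})_i$ is feasible for $\Psi_g$. Write $\nu_i=nw_i(\sigma_i)$. By subadditivity of the square root,
$$\sum_i\mathbb E[\sigma_i\sqrt{\nu_i}]\le\sqrt{2n}\sum_ke^{1-k/2}(2k+1)\Psi_g\le C\Psi_g\sqrt n.\tag{10}$$

*Step 2: Estimating the weights.* Let $d=16L^2$ and $m=d+1$. Let $\hat\sigma_i^2$ be the unbiased sample variance of the first $m$ rewards of arm $i$. The ratio $\rho=\hat\sigma_i/\sigma_i$ satisfies $\rho^2\sim\chi_d^2/d$. It is independent of the bandit instance and of $(\bar\xi_{i,s})_{s\ge m}$. With $\bar\rho=\max\{\rho,1/\rho\}$, the moments of the chi-squared law give
$$\mathbb E\bar\rho^{\,4L}\le\prod_{j=0}^{2L-1}\Big(1+\frac{2j}d\Big)+\prod_{j=1}^{2L}\Big(1-\frac{2j}d\Big)^{-1}\le e^{1/4}+2\le4.$$
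Define
$$n_i=nw_i(\hat\sigma_i),\qquad\epsilon_i=\hat\sigma_in_i^{-1/2},\qquad\gamma_i=\hat\sigma_in_i^{1/4}.$$
The condition on $g'$ gives $\bar\rho^{-L}\le n_i/\nu_i\le\bar\rho^L$. Writing $\mathbb E'$ for the expectation given the instance, we obtain
$$\mathbb E'[\hat\sigma_i\sqrt{n_i}],\ \ \mathbb E'[\sigma_i^2/\epsilon_i]\ \le4\sigma_i\sqrt{\nu_i},\qquad\quad\mathbb E'[\epsilon_i],\ \ \mathbb E'[\sigma_i^3/\gamma_i^2]\ \le4\sigma_i/\sqrt{\nu_i}.\tag{11}$$
For known variances, take $\hat\sigma_i=\sigma_i$ and $m=1$ instead.

*Step 3: Regret decomposition.* For the analysis only, define
$$U_i(s)=\begin{cases}\mu_{0,i}+B_i,&s<m,\\ \bar x_{i,s}+\gamma_is^{-3/4}-2\epsilon_i,&s\ge m.\end{cases}$$
These variables are integrable, since $w_i$ is bounded and $w_i\ge2e^{2-K}g(0)$. Each $U_i(N_t(i))$ is a function of the history before round $t$. Given that history, $A_t$ and $A^*$ have the same law, so $\mathbb EU_{A_t}(N_t(A_t))=\mathbb EU_{A^*}(N_t(A^*))$. Each pair $(i,s)$ occurs at most once as $(A_t,N_t(A_t))$. Therefore,
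$$R_n\le n\sum_i\mathbb E\Big[\mathbb 1\{A^*=i\}\sup_{s\ge0}(\mu_i-U_i(s))_+\Big]+\sum_i\sum_{s\ge0}\mathbb E(U_i(s)-\mu_i)_+.\tag{12}$$

*Step 4: Indices with $s<m$.* Since $\kappa_i\ge1$, they contribute at most $n\sum_i\mathbb E(\sigma_iZ-B_i)_+=\Lambda_n$ to the first term of (12). By (2), they contribute at most $3m\Lambda_n$ to the second.

*Step 5: Underestimation for $s\ge m$.* The sequence $(-\bar\xi_{i,s})_s$ has the law of $(W_{1/s})_s$ for a standard Brownian motion $W$. By scaling,
$$\mathbb E\sup_{t>0}(\sigma W_t-\gamma t^{3/4})=C_0\,\sigma^3/\gamma^2.$$
The constant is finite, because the reflection principle gives $C_0\le\mathbb E|W_1|+\sum_{j\ge0}\mathbb E(|W_{2^{j+1}}|-2^{3j/4})_+$. Conditioning on $\hat\sigma_i$ and using (11),
$$\mathbb E'\sup_{s\ge m}(\mu_i-U_i(s))_+\le\mathbb E'\big[2\epsilon_i+C_0\sigma_i^3/\gamma_i^2\big]\le C\sigma_i/\sqrt{\nu_i}.$$
By (9), the contribution to the first term of (12) is at most $C\sum_i\mathbb E[\sigma_i\sqrt{\nu_i}]$.

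*Step 6: Overestimation for $s\ge m$.* We have
$$(U_i(s)-\mu_i)_+\le(\gamma_is^{-3/4}-\epsilon_i)_++(\sigma_i\bar\xi_{i,s}-\epsilon_i)_+.$$
The first part vanishes for $s\ge n_i$, so its sum over $s$ is at most $4\hat\sigma_i\sqrt{n_i}$. Given the instance and $\hat\sigma_i$, the expected sum of the second part is at most
$$\int_0^\infty\mathbb E_Z(\sigma_iZ/\sqrt s-\epsilon_i)_+\,ds=\frac{\sigma_i^2}{2\epsilon_i}.$$
By (11), the contribution to the second term of (12) is also at most $C\sum_i\mathbb E[\sigma_i\sqrt{\nu_i}]$. Now apply (10). ∎

### B.2 Proof of Theorem 2

*Upper bound.* By Lemma 7(c), $g=\bar\Phi+K^{-2}$ is admissible with $L=\lceil8\ell\rceil$. By (1), $\Psi_g\le\Psi+\sum_i\mathbb E\sigma_i/K\le3\Psi$. Apply Proposition 6.

*Lower bound in terms of $\Lambda_n$.* Take $u_i=B_i$ and $\kappa_i=1$ in Lemma 9. A stopping time is either identically zero or always at least one. In the first case, the objective defining $r_i$ equals $n\mathbb E(\sigma_iZ-B_i)_+=B_i$. In the second, it is at least $\mathbb E(B_i-\sigma_iZ)_+\ge B_i$. Thus
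$$\mathcal R_n^*\ge\frac{c\,\Lambda_n}{1+\sum_i\mathbb P(\sigma_iZ>B_i)}.\tag{13}$$
Let $q(y)=\mathbb P(\sigma_iZ>y)$ and $p=q(B_i)$. By Lemma 7(c), $y|q'(y)|\le8\ell(q(y)+K^{-2})$ for $y>0$. If $p\ge K^{-2}$, then $|q'|\le16\ell p/B_i$ on $[B_i,\infty)$. So $q\ge p/2$ on $[B_i,B_i+B_i/(32\ell)]$, and
$$B_i=n\int_{B_i}^\infty q(y)\,dy\ge\frac{npB_i}{64\ell}.$$
Hence $p\le64\ell/n+K^{-2}$ in all cases. Since $n\ge K$, (13) gives $\mathcal R_n^*\ge c\Lambda_n/\ell$.

*Lower bound in terms of $\Psi$.* Take a feasible $\boldsymbol u$ with objective at least $0.9\Psi$, and ignore the arms with $u_i=\infty$. Let $P_i=\bar\Phi(u_i/\sigma_i)$ and $p_0=\max\{1/n,1/(16K^2)\}$. By (1) and (2),
$$\sum_i\mathbb E\big[\sigma_i\sqrt{P_i};\,P_i\ge p_0\big]\ge0.9\Psi-\sqrt{p_0}\sum_i\mathbb E\sigma_i\ge\frac\Psi2-\frac{6\Lambda_n}{\sqrt n}.$$
At most $C\ell$ intervals $[2^jp_0,2^{j+1}p_0)$, $j\ge0$, cover $[p_0,1/2]$. For each arm, choose the interval of values of $P_i$ that contributes most to its expectation above, and set $\kappa_i=n2^jp_0\ge1$. On that interval, $\kappa_i\le nP_i\le2\kappa_i$ and $1+u_i/\sigma_i\le C\sqrt\ell$. Lemmas 9 and 10 give
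$$\mathcal R_n^*\ge c\,\ell^{-3/2}\big(\Psi\sqrt n/2-6\Lambda_n\big).$$
Combining this with $\mathcal R_n^*\ge c\Lambda_n/\ell$ proves the theorem. ∎

### B.3 Proof of Theorem 3

In this proof, constants may depend on $\alpha$. We have $\sigma_i\sim\sqrt{\beta_i}\,\zeta$, where $\zeta$ has density $2y^{-2\alpha-1}e^{-1/y^2}/\Gamma(\alpha)$. Consequently, for $y\ge0$,
$$\mathbb P(\zeta>y)\asymp_\alpha\mathbb P(\zeta Z>y)\asymp_\alpha(1+y)^{-2\alpha}.\tag{14}$$
Integrating gives $\mathbb E(\zeta Z-y)_+\asymp_\alpha(1+y)^{1-2\alpha}$. Hence $B_i\asymp_\alpha\sqrt{\beta_i}\,n^{1/(2\alpha)}$ and $\mathbb P(\sigma_iZ>B_i)\le C/n$. Let $M=(\sum_i\beta_i^\alpha)^{1/(2\alpha)}$. We must show that both regrets are of order $M\sqrt n+\Lambda_n$.

*Upper bound.* Take $g(z)=C(1+z)^{-4\alpha}$, with $C$ large enough that $g\ge\bar\Phi$, and $L=\lceil4\alpha\rceil$. For $y\ge1$,
$$\mathbb E\big[\zeta(1+y/\zeta)^{-2\alpha}\big]\le\mathbb E[\zeta;\zeta>y]+y^{-2\alpha}\,\mathbb E[\zeta^{1+2\alpha};\zeta\le y]\le Cy^{1-2\alpha}.$$
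For $y\le1$, the left side is at most $\mathbb E\zeta$. Let $p_i=\mathbb E\bar\Phi(u_i/\sigma_i)$. Taking $y=u_i/\sqrt{\beta_i}$ and using (14), we get
$$\mathbb E\big[\sigma_i\sqrt{g(u_i/\sigma_i)}\big]\le C\sqrt{\beta_i}\,p_i^{1-1/(2\alpha)}.$$
Hölder's inequality gives $\Psi_g\le CM$. Apply Proposition 6.

*Lower bound.* By (13), $\mathcal R_n^*\ge c\Lambda_n$. Next, take $u_i=M$ and $\kappa_i=n$. Since $M\ge\sqrt{\beta_i}$, (14) shows that both $\mathbb P(\sigma_i>M)$ and $\mathbb E\bar\Phi(M/\sigma_i)$ are of order $\beta_i^\alpha/M^{2\alpha}$. These numbers sum to one. Lemma 10, restricted to the event $\sigma_i>M$, gives $r_i(M,n)\ge cM\sqrt n\,\mathbb P(\sigma_i>M)$. Lemma 9 then gives $\mathcal R_n^*\ge cM\sqrt n$. ∎

### B.4 Proof of Proposition 4

By Lemma 7(c) and (1), every $\boldsymbol u$ that is feasible for $\Psi$ satisfies
$$\sum_i\mathbb E\big[\sigma_ie^{-u_i^2/(4\sigma_i^2)}\big]\le C\ell^{1/4}\Psi.\tag{15}$$

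(a) Define $\Psi'$ as $\Psi$, with $e^{-z^2/2}$ in place of $\bar\Phi(z)$ in both the objective and the constraint. A vector feasible for $\Psi'$ is feasible for $\Psi$, so (15) gives $\Psi'\le C\ell^{1/4}\Psi$. Conversely, a vector feasible for $\Psi$ has $\sum_i\mathbb Ee^{-u_i^2/(2\sigma_i^2)}\le C\sqrt\ell$ by Lemma 7(c). Lemma 8 then gives $\Psi\le C\sqrt\ell\,\Psi'$.

With $v=u^2/(2\alpha-2)$, Gamma integrals give $p=\mathbb Ee^{-u^2/(2\sigma^2)}=(1+v)^{-\alpha}$ and
$$\mathbb E\big[\sigma e^{-u^2/(4\sigma^2)}\big]=\mathbb E[\sigma]\,(1+v/2)^{1/2-\alpha}=\mathbb E[\sigma]\Big(\frac{1+p^{-1/\alpha}}2\Big)^{1/2-\alpha}.$$
The last factor is the power mean of $1$ and $p$ with exponent $-1/\alpha$, raised to the power $1-1/(2\alpha)$. It is therefore concave and increasing in $p$, and the supremum in $\Psi'$ is attained at $p_i=1/K$. Finally, $1/\sqrt2\le\mathbb E\sigma\le1$ by Jensen's inequality.

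(b) Here $\sigma Z$ is standard Laplace, so $\mathbb E\bar\Phi(u/\sigma)=e^{-u}/2$. Moreover,
$$\mathbb E\big[\sigma e^{-u^2/(4\sigma^2)}\big]=\frac12\int_0^\infty\sqrt v\,e^{-u^2/(4v)-v/2}\,dv=\sqrt{\frac\pi2}\Big(1+\frac u{\sqrt2}\Big)e^{-u/\sqrt2}.$$
The lower bound follows from (15) with $u_i=\log K$. For the upper bound, the displayed quantity dominates $\mathbb E[\sigma\sqrt{\bar\Phi(u/\sigma)}]$ and is at most $C\ell(e^{-u}+1/K)^{1/\sqrt2}$. Since $\sum_ie^{-u_i}\le2$, concavity gives $\Psi\le C\ell K^{1-1/\sqrt2}$. ∎

## C Technical Lemmas

**Lemma 7.** *Let $z\ge0$.*

*(a) $\bar\Phi(z)\asymp\varphi(z)/(1+z)$ and $\bar\Phi(z)\le e^{-z^2/2}$.*

*(b) $\mathbb E(Z-z)_+\le\min\{\varphi(z),\bar\Phi(z)/z\}$.*

*(c) $z\varphi(z)\le8\ell(\bar\Phi(z)+K^{-2})$ and $e^{-z^2/2}\le C\sqrt\ell\,\bar\Phi(z)+K^{-2}$.*

*(d) Let $\mu\sim\mathcal N(-z\tau,\tau^2)$ and $\Delta=(1+z)\tau$. Let $I^+=[\frac{\tau}{2(1+z)},\frac{\tau}{1+z}]$ and $I^-=[-2\Delta,-\Delta]$. Then $\mathbb P(\mu\in I^+)\ge c\bar\Phi(z)$ and $\mathbb P(\mu\in I^-)\ge c$.*

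*(e) Let $F\in[0,1]$ be a function of $m$ independent $\mathcal N(y,\sigma^2)$ samples and of independent randomness whose law does not depend on $y$. Then $(\mathbb E_{y'}F)^2\le e^{m(y-y')^2/\sigma^2}\,\mathbb E_yF$.*

*Proof.* Part (a) and the inequality $z\varphi(z)\le(1+z^2)\bar\Phi(z)$ are standard Gaussian tail bounds. The latter gives (b), since $\mathbb E(Z-z)_+=\varphi(z)-z\bar\Phi(z)$. The same bounds give (c) for $z^2\le8\log K$. For larger $z$, both left sides in (c) are at most $e^{-z^2/4}\le K^{-2}$.

For (d), note that $\varphi(z+y)\ge\varphi(z)/e$ when $0\le y\le1/(1+z)$, and apply (a). Also, $\mathbb P(\mu\in I^-)\ge\mathbb P(-2\le Z\le-1)$. Part (e) is Cauchy-Schwarz, since the likelihood ratio has second moment $e^{m(y-y')^2/\sigma^2}$. ∎

**Lemma 8.** *Finitely many numbers in $[0,1]$ with sum at most $b$ can be split into at most $2b+1$ groups, each with sum at most $1$.*

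*Proof.* Start from singletons, and merge two groups whenever their total is at most $1$. At the end, at most one group has sum at most $1/2$. ∎

The last two lemmas concern one arm that competes with the known level $0$. For $u\ge0$ and $\kappa\ge1$, give arm $i$ the parameters $\mu_{0,i}=-u/\sqrt\kappa$ and $\kappa_i=\kappa$. Then $\mathbb P(\mu_i>0)=\mathbb E\bar\Phi(u/\sigma_i)\le1/2$. Define
$$r_i(u,\kappa)=\inf_N\mathbb E\big[(-\mu_i)_+N+(\mu_i)_+(n-N)\big],$$
where $N\in\{0,\dots,n\}$ ranges over the stopping times of the reward sequence of arm $i$.

**Lemma 9.** *Choose $(u_i,\kappa_i)$ for the arms in a set $S_0$, and let $b=\sum_{i\in S_0}\mathbb E\bar\Phi(u_i/\sigma_i)$. Then*
$$\mathcal R_n^*\ge\frac1{16(2b+1)}\sum_{i\in S_0}r_i(u_i,\kappa_i).$$

*Proof.* By Lemma 8, some $S\subseteq S_0$ has $\sum_{i\in S}\mathbb E\bar\Phi(u_i/\sigma_i)\le1$ and carries at least a $1/(2b+1)$ fraction of $\sum_{i\in S_0}r_i$. If $S=[K]$, remove the arm with the smallest $r_i$, which loses at most half. Give the arms in $S$ the chosen parameters. Give every other arm prior mean $0$ and a large $\kappa_j$, and let $\delta=\max_{j\notin S}|\mu_j|$.

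Let $\theta_i=\max_{j\ne i}\mu_j$. The gap of any arm $k$ equals $(\theta_k-\mu_k)_+$, and it is also at least $\sum_{i\ne k}(\mu_i-\theta_i)_+$. So every policy satisfies
$$2R_n\ge\sum_{i\in S}\mathbb E\big[(\theta_i-\mu_i)_+N_i+(\mu_i-\theta_i)_+(n-N_i)\big].$$
Fix $i\in S$. The event that $\mu_j\le0$ for all $j\in S\setminus\{i\}$ has probability at least $1/4$, because $1-p\ge4^{-p}$ on $[0,1/2]$. On this event, $|\theta_i|\le\delta$.

Condition on the parameters and reward sequences of all other arms, and on the internal randomness of the policy. Then arm $i$ keeps its prior, and $N_i$ is a stopping time of its reward sequence. The $i$-th term above is therefore at least $r_i/4-n\mathbb E\delta$. Let $\kappa_j\to\infty$ for all $j\notin S$, so that $\mathbb E\delta\to0$. ∎

**Lemma 10.** *With $z=u/\sigma_i$,*
$$r_i(u,\kappa)\ge c\,\mathbb E\Big[\frac{\sigma_i}{1+z}\min\Big\{\frac{n\bar\Phi(z)}{\sqrt\kappa},\ \sqrt\kappa\Big\}\Big].$$

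*Proof.* Fix $N$ and condition on $\sigma_i=\sigma$. Then $\mu_i\sim\mathcal N(-z\tau,\tau^2)$ with $\tau=\sigma/\sqrt\kappa$. Take $\Delta$ and $I^\pm$ from Lemma 7(d), and let $m=\lfloor\min\{n/2,\sigma^2/\Delta^2\}\rfloor$. The event $\{N>m\}$ is determined by the first $m$ rewards.

Suppose first that $\mathbb P(N>m\mid\mu_i=y)\le1/2$ for all $y\in I^+$. Then
$$\mathbb E[(\mu_i)_+(n-N)]\ge c\,n\tau\bar\Phi(z)/(1+z).$$
Otherwise, since points of $I^+$ and $I^-$ are at most $3\Delta$ apart, Lemma 7(e) gives $\mathbb P(N>m\mid\mu_i=y)\ge e^{-9}/4$ for all $y\in I^-$. Then
$$\mathbb E[(-\mu_i)_+N]\ge c\Delta(m+1)\ge c\min\{n\Delta,\sigma^2/\Delta\}.$$
We have $n\Delta\ge n\tau\bar\Phi(z)/(1+z)$ and $\sigma^2/\Delta=\sigma\sqrt\kappa/(1+z)$. So the claimed bound holds given $\sigma_i$ in both cases, and averaging over $\sigma_i$ completes the proof. ∎
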